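# Learning Equivalence Classes of Bayesian-Network Structures under Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a Bayesian-network structure may require edges, forbid edges, limit parent sets, or place some variables before others. Chickering (2002a) asked for search operators that visit only the equivalence classes consistent with prior knowledge. We introduce one operator, MakeSink, that connects these classes under any combination of the four kinds of knowledge.

Suppose that the knowledge is correct, that the distribution is positive discrete or nonsingular Gaussian and faithful to a DAG, and that the scoring criterion is consistent, decomposable and score equivalent. We show that, for large samples, greedy search reaches the generating class from every consistent class that contains the distribution. Such a starting class is available whenever some complete DAG obeys the knowledge. This covers every partial order and every acyclic set of forbidden edges. Given a constant bound on the true number of parents, the search uses polynomially many score evaluations.

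We also determine, up to constant factors, how many local score terms a move can need under a partial order and under forbidden edges. Finally, for likelihood-based criteria and a known skeleton, we show that success from an arbitrary starting class can require exponentially many operators in any search space.

## 1. Introduction

A score-equivalent criterion cannot distinguish equivalent structures, so it is natural to search over equivalence classes. Chickering (2002a) made this practical with six operators that can be scored locally. His paper ends with two proposed extensions. The first is to find operators that reach the inclusion boundary of a class. It led to the proof that greedy equivalence search (GES) finds the generating class in the large-sample limit (Meek, 1997; Chickering, 2002b). The second is to confine the search to classes that are consistent with prior knowledge. We treat the second.

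The obvious approach is to discard every move that violates the knowledge. This destroys the guarantee of GES. That guarantee rests on Meek's conjecture, which supplies a path of single-edge deletions to the generating class. Correct knowledge can rule out all such paths while allowing both endpoints. We show that no operators with a bounded number of local terms can repair this.

Our main contribution is a replacement for Meek's conjecture that survives the imposition of knowledge. The operator MakeSink gives one node a new parent set and detaches it from the rest of a canonical set of nodes. Assume faithfulness and correct knowledge, and take any consistent class, other than the generating class, that contains the distribution. We prove that some MakeSink operator leads to a strictly simpler class that is still consistent and still contains the distribution. The proof does not use Meek's conjecture.

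Whenever some complete DAG obeys the knowledge, this gives a greedy algorithm that respects the knowledge at every step and every sample size, and that is correct in the limit under a consistent criterion. For other knowledge, the guarantee needs a starting class that contains the distribution. We prove that for likelihood-based criteria this condition cannot in general be dropped, whichever subexponential set of operators is used.

Section 2 fixes the assumptions and reviews earlier work. Section 3 gives the algorithm on which the operator is built, and Section 4 defines the search space. Section 5 contains the optimality results, Section 6 examines what enforcing knowledge must cost, and Section 7 lists what remains open. The longer proofs are in the appendix.

## 2. Background

### 2.1 Bayesian Networks and Scoring Criteria

All DAGs are defined over a set $V$ of $n$ variables. We write $\Pi_x$ for the parents of $x$, adding a superscript when the DAG needs to be named. An *unshielded triple* is a path $x-z-y$ in the skeleton whose ends are not adjacent. It is a *v-structure* if it is oriented as $x\to z\leftarrow y$. An equivalence class is determined by its skeleton and v-structures (Verma and Pearl, 1990).

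The data are $N$ independent samples from a distribution $p$. Either $p$ is strictly positive on variables with finitely many states (at least two each), or $p$ is a nonsingular Gaussian. We assume that $p$ is *faithful* to a DAG $G^*$: its conditional independences are exactly the d-separations of $G^*$. We write $C^*$ for the class of $G^*$. A DAG, or its class, *contains* $p$ if $p$ factors according to it.

The scoring criterion is score equivalent and decomposable, so the score of a DAG is a sum $\sum_x s(x,\Pi_x)$ of *local terms*. We also assume that it is *consistent*, meaning that the following hold with probability tending to one as $N$ grows.

1. Every DAG that contains $p$ scores higher than every DAG that does not.
2. Of two DAGs that contain $p$, one with fewer parameters scores higher.

The BIC and BDe criteria are consistent (Haughton, 1988; Chickering, 2002b). The phrase "for large samples" will mean "with probability tending to one".

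### 2.2 Prior Knowledge

**Definition 1** *Prior knowledge $K$ consists of*

1. *a set of required adjacencies;*
2. *a set of precedence pairs $x\prec y$;*
3. *for each node, a collection of permitted parent sets that is closed under taking subsets.*

*A DAG* obeys *$K$ if it has the required adjacencies, all of its parent sets are permitted, and it has a topological order that respects every precedence pair. A class is* consistent with *$K$ if one of its members obeys $K$.*

A required edge $x\to y$ is a required adjacency together with $x\prec y$. Forbidden edges, lists of candidate parents and bounds on the number of parents are instances of item 3. We assume throughout that the knowledge is *correct*, that is, that $G^*$ obeys $K$.

We call $K$ *directional* if some complete DAG obeys it. Suppose that $K$ consists of required edges, forbidden edges and precedence pairs. Then it is directional exactly when the required edges, the precedence pairs and the reversals of the forbidden edges form no directed cycle. We call $K$ *ordinal* if it permits all parent sets. Correct ordinal knowledge is directional.

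### 2.3 Previous Work

Meek (1995a) showed how to combine required and forbidden edges with a single given class. De Campos and Castellano (2007) imposed edge and order restrictions on heuristic search. Larsen, Ekstrøm and Petersen (2025) obtained a large-sample guarantee for a version of GES when the knowledge divides the variables into ordered tiers. Ejaz and Bareinboim (2025) allow arbitrary required and forbidden edges, but use them to prioritize operators and do not enforce them. Nandy, Hauser and Maathuis (2018) showed that GES can fail when confined to the true skeleton, and restored its guarantee by admitting additional edges. Without prior knowledge, Chickering and Meek (2015) reduced GES to polynomially many score evaluations when the number of parents is bounded.

Our methods also have predecessors. Detaching and reinserting a node is the heuristic of Moore and Wong (2003), and Andrews et al. (2023) search by moving one node within an order. Eliminating sinks one at a time is a familiar device (Chickering, 2002b; Mokhtarian et al., 2021). The algorithm of Section 3 adapts that of Dor and Tarsi (1992), and its hull is a closure operator of the kind studied by Edelman and Jamison (1985).

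### 2.4 General Notation and Results

For a total order $\sigma$ on $V$, we write $\mathrm{pre}_\sigma(x)$ for the set of nodes before $x$. A *prefix* is an initial segment of $\sigma$. We abbreviate $A\cup\{x\}$ by $A+x$ and $A\setminus\{x\}$ by $A-x$.

A nonempty set $S$ is *headed* in a DAG $H$ if some $t\in S$ satisfies $S-t\subseteq\Pi_t$. By acyclicity, the head $t$ is unique. Let $\mathcal S(H)$ be the collection of headed sets. This is the characteristic imset of Hemmecke, Lindner and Studený (2012), and the next lemma collects known facts about it.

**Lemma 2**

*(a) If every d-separation of $H$ holds in $G$, then $\mathcal S(G)\subseteq\mathcal S(H)$. In particular, a DAG that contains $p$ has every headed set, and hence every adjacency, of $G^*$.*

*(b) Two DAGs are equivalent if and only if they have the same headed sets.*

*(c) If $\mathcal S(H')\subseteq\mathcal S(H)$ and $H'$ has fewer edges than $H$, then $H'$ has fewer parameters.*

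**Proof:** Suppose that $S$ is not headed in $H$. Let $x$ be the last node of $S$ in a topological order of $H$, and let $y\in S-x$ be a node that is not a parent of $x$. Then $Z=\mathrm{pre}(x)-y$ d-separates $x$ and $y$ in $H$, and hence in $G$. If $S$ had a head $t$ in $G$, then either $x$ and $y$ would be adjacent in $G$, or $G$ would contain $x\to t\leftarrow y$ with $t\in Z$. Both are impossible, which proves (a).

Part (b) follows from (a) and the fact that the headed pairs and triples determine the skeleton and v-structures.

For (c), a Gaussian DAG has $2n$ parameters plus one per edge. A discrete DAG in which $x$ has $r_x$ states has

$$\sum_x (r_x-1)\prod_{z\in\Pi_x}r_z\;=\;\sum_{S\in\mathcal S(H)}\ \prod_{z\in S}(r_z-1)\tag{1}$$

parameters. □

By (b), we may write $\mathcal S(C)$ for a class $C$.

For $x\notin W$, take the subgraph of $G^*$ on $W+x$ and its ancestors. Form its *moral graph* by joining nodes that have a common child and dropping all directions. The *boundary* $\mathrm{bd}(x,W)$ consists of the nodes of $W$ that are joined to $x$ in this graph by a path with no interior node in $W$.

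**Lemma 3**

*(a) For $Z\subseteq W$, the variable $x$ is independent of $W\setminus Z$ given $Z$ if and only if $\mathrm{bd}(x,W)\subseteq Z$. Hence a DAG with topological order $\sigma$ contains $p$ if and only if $\mathrm{bd}(x,\mathrm{pre}_\sigma(x))\subseteq\Pi_x$ for every $x$.*

*(b) If $v\in W$ is not an ancestor in $G^*$ of any other node of $W+x$, then $\mathrm{bd}(x,W-v)\subseteq\mathrm{bd}(x,W)-v$.*

**Proof:** D-separation is equivalent to separation in the moral graph of the ancestors of the nodes involved (Lauritzen et al., 1990). Together with faithfulness, this gives (a). In (b), the moral graph that defines $\mathrm{bd}(x,W-v)$ omits $v$ and is a subgraph of the one that defines $\mathrm{bd}(x,W)$. □

## 3. Extracting DAGs That Obey the Knowledge

Fix a class $C$. An order is *admissible* for $C$ if it respects the precedence pairs and if directing the skeleton along it gives a member of $C$ whose parent sets are permitted. We call that member the DAG of the order. Thus $C$ is consistent with $K$ exactly when it has the required adjacencies and an admissible order.

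Admissible orders can be built from the back. A node $x\in A$ is *removable from* $A$ if:

1. for each unshielded triple that lies in $A$ and includes $x$, the triple is a v-structure of $C$ if and only if $x$ is its middle node;
2. the nodes of $A$ adjacent to $x$ form a permitted parent set for $x$;
3. no $y\in A$ has $x\prec y$.

A node that is removable from $A$ is also removable from every subset of $A$ that contains it.

> **Algorithm PEEL$(C,K,Q)$**
> Input: class $C$, knowledge $K$, set of nodes $Q$
> Output: a set $\mathrm{hull}(Q)$ and an admissible order having it as a prefix, or failure
>
> 1. Set $A=V$.
> 2. **While** some node outside $Q$ is removable from $A$, remove it from $A$.
> 3. Set $\mathrm{hull}(Q)=A$.
> 4. **While** some node is removable from $A$, remove it from $A$.
> 5. **If** $A$ is empty, return $\mathrm{hull}(Q)$ and the reverse of the removal order. **Else** fail.

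*Figure 1: Algorithm to compute a hull and an admissible order.*

The algorithm runs in polynomial time, given a test for permitted parent sets. The next lemma shows that it is correct.

**Lemma 4**

*(a) An order is admissible if and only if its nodes can be removed one at a time from last to first.*

*(b) The set $\mathrm{hull}(Q)$ does not depend on the choices in step 2. It is contained in every set $A\supseteq Q$ that can be reached from $V$ by removals.*

*(c) If $C$ has an admissible order, then every sequence of removals can be continued until no node is left.*

*(d) If $A$ is a prefix of an admissible order and $Q\subseteq A$, then the nodes of $A$ can be rearranged to give an admissible order that has $\mathrm{hull}(Q)$ as a prefix.*

**Proof:** An order turns an unshielded triple into a v-structure exactly when the middle node comes last. This gives (a).

For (b), let $B$ be any outcome of step 2, and suppose that $A$ is reached by removing $x_1,x_2,\dots$. If some $x_i$ lies in $B$, take the first one. Then $B$ is a subset of the set from which $x_i$ was removed, so $x_i$ is removable from $B$. Since $x_i\notin Q$, step 2 could not have stopped at $B$. Hence $B\subseteq A$. Applying this to two outcomes of step 2 shows that they are equal.

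Part (c) is the case $Q=\emptyset$. For (d), remove the nodes outside $A$ as in the given order, and then continue with steps 2 to 5. □

## 4. A Search Space for Prior Knowledge

The *states* of our search space are the classes that are consistent with $K$. They can be represented by completed PDAGs, as in Chickering (2002a). There is one type of operator.

**Definition 5** *Let $v$ and $y$ be nodes, possibly equal, and let $P\subseteq V-v$. The operator* MakeSink$(v,P,y)$ *acts on a state $C$ as follows.*

1. *Run* PEEL *with $Q=P\cup\{v,y\}$. Let $B=\mathrm{hull}(Q)$, and let $H$ be the DAG of the returned order.*
2. *Delete from $H$ every edge between $v$ and another node of $B$.*
3. *Add an edge from each node of $P$ to $v$.*

*The result is the class of the new graph $H'$. The operator is* valid *if this class is consistent with $K$.*

Moving $v$ to the end of the prefix $B$ gives a topological order of $H'$, so the operator never creates a cycle. Validity is tested by checking the required adjacencies and running PEEL once more.

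**Lemma 6**

*(a) A set $S$ with $v\in S\subseteq B$ is headed in $H'$ if and only if $S\subseteq P+v$. Any other set is headed in $H'$ if and only if it is headed in $C$. Hence the result does not depend on which admissible order with prefix $B$ is used.*

*(b) Let $H$ be the DAG of any admissible order $\sigma$. If $P+y\subseteq\mathrm{pre}_\sigma(v)$ and $\Pi^H_v\subseteq B$, then the result is the class of the DAG obtained from $H$ by replacing $\Pi^H_v$ with $P$.*

**Proof:** In (a), the node $v$ has no children in $B$ after the change, so only $v$ can head a set with $v\in S\subseteq B$. Subsets of $B-v$ are unaffected. Because $B$ is closed under taking parents in both DAGs, a set not contained in $B$ can be headed only by a node outside $B$. Those nodes keep their parents.

In (b), Lemma 4(b) gives $B\subseteq\mathrm{pre}_\sigma(v)+v$, so again only $v$ can head a set with $v\in S\subseteq B$. Every set headed by $v$, before or after the replacement, has this form. The replacement therefore produces the headed sets described in (a). □

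By (b), when there is no prior knowledge, every insertion or deletion of one edge in a member of the class is an instance of MakeSink. The score of a general instance can be read from Definition 5.

**Corollary 7** *For a decomposable, score-equivalent criterion,* MakeSink$(v,P,y)$ *changes the score by*

$$s(v,P)-s(v,\Pi_v)+\sum_{c\in B:\ v\in\Pi_c}\bigl[s(c,\Pi_c-v)-s(c,\Pi_c)\bigr],$$

*where the parent sets are those of $H$.*

The search space is connected for all knowledge of the form in Definition 1.

**Theorem 8** *Any state can be reached from any other by at most $n(n+1)/2$ valid* MakeSink *operators.*

## 5. Optimality of Greedy Search

We now state the main result. It uses only a small subset of the operators. A *reduction* of a state $C$ is a valid operator MakeSink$(v,P,y)$ such that $P+v$ is headed in $C$ and the result has fewer edges than $C$.

If the DAGs in $C$ have at most $d$ parents per node, then $C$ has at most $n2^d$ headed sets and at most $n^2(d+1)2^d$ reductions. However dense $C$ is, at most $n^{k+2}$ reductions have $|P|\le k$.

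**Theorem 9** *Let $p$ be faithful to $G^*$. Suppose that $G^*$ obeys $K$ and has at most $k$ parents per node. If a state $C\ne C^*$ contains $p$, then it has a reduction with $|P|\le k$ whose result contains $p$ and has fewer parameters.*

The idea is to peel $C$ in the reverse of a true order for as long as it agrees with $G^*$. Let $v$ be the node at which this stops. Among the remaining nodes, $v$ is a sink of $G^*$, so conditioning on it blocks no path. It can therefore be moved later in the order, dropped from the parent sets of the nodes it passes, and given its true parents. Each new parent set is a true parent set or a subset of an old one. Each pair of nodes that changes places ends up in its true order. Correct knowledge cannot object to either change.

**Theorem 10** *Let $p$ be faithful to $G^*$, let $G^*$ obey $K$, and let the criterion be consistent, decomposable and score equivalent. The following hold for large samples.*

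*(a) Start from any state that contains $p$, and apply score-increasing reductions, chosen in any way, until none is left. The search ends at $C^*$ after at most $\binom n2$ steps. If $G^*$ has at most $k$ parents per node, it suffices to consider reductions with $|P|\le k$, and $O(n^{k+5})$ local terms are evaluated.*

*(b) Suppose that $K$ is directional, and let $F$ be a complete DAG that obeys it. The class of $F$ can serve as the start in (a). So can the class obtained by taking the required adjacencies, directed as in $F$, and adding edges of $F$ one at a time while some addition increases the score.*

*(c) Suppose that $K$ is ordinal. At each state, allow the reductions and the insertions of one edge directed along a fixed admissible order of that state. Then $C^*$ is the only local maximum, so greedy search reaches it from every state.*

A DAG $F$ as in (b) is found by running PEEL on the complete class. In all three parts, every class visited is consistent with $K$, whatever the sample size.

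## 6. The Cost of Enforcing Knowledge

Each operator of Chickering (2002a) is scored with at most four local terms, and each operator of GES with two. The sum in Corollary 7 can have as many as $2n$. We now show that growth of this kind is unavoidable.

A move between two classes *can be scored with $t$ terms* if one fixed linear combination of $t$ local terms equals the change in score for every decomposable, score-equivalent criterion.

For a class $C$, let $M$ be the largest number of parent configurations of any node in any member of $C$, counting each Gaussian variable as binary. Put $\kappa(C)=\lfloor\log_2M\rfloor$. For binary or Gaussian variables, $\kappa(C)$ is the largest number of parents.

**Theorem 11** *Under the assumptions of Theorem 10, the following hold for large samples.*

*(a) If $K$ is ordinal, every state $C\neq C^*$ has a move to a higher-scoring state that can be scored with $2\kappa(C)+2$ terms.*

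*(b) For arbitrarily large $\kappa$, there are a discrete network, correct knowledge consisting only of precedence pairs, and a state $C\ne C^*$ that contains $p$ and has $\kappa(C)=\kappa$, such that every move from $C$ to a higher-scoring state needs at least $(\kappa-9)/2$ terms.*

The moves in (a) are constructed in the proof and need not be reductions. They show that under a partial order, a class with small tables can always be improved by a move with few terms. This fails for forbidden edges.

**Theorem 12** *Let $n\ge3$, let $p$ be faithful to a directed path on $n$ nodes, and let the criterion be consistent, decomposable and score equivalent. There is correct directional knowledge, consisting only of forbidden edges, and a state $C\ne C^*$ with the following properties. The state contains $p$ and has at most two parents per node, and for large samples every move from it to a higher-scoring state needs at least $n-2$ terms.*

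It remains to ask whether Theorem 10(a) needs a start that contains $p$. Call a criterion *likelihood based* if the score divided by $N$ converges in probability to $-\sum_x\mathrm{Ent}(x\mid\Pi_x)$, where $\mathrm{Ent}$ is entropy under $p$. The BIC, AIC and BDe criteria for discrete variables are likelihood based. In the next theorem a search space may assign any neighbors to a state. They may depend on the knowledge and the domain, but not on the data.

**Theorem 13** *For each $m\ge1$ there is a graph $\Gamma$ of maximum degree at most six on $n=8m+4$ variables, each with 81 states, for which the following holds. Let $K$ say that the skeleton is $\Gamma$, and let the criterion be likelihood based. If a search space gives every state fewer than $2^m$ neighbors, then for some positive distribution, faithful to a DAG that obeys $K$, a state other than $C^*$ is a strict local maximum for large samples.*

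Table 1 summarizes the results.

| Knowledge | Starts from which greedy search succeeds | Local terms per move |
|---|---|---|
| Ordinal | Every state | $2\kappa+2$ suffice; $(\kappa-9)/2$ can be needed |
| Directional | Every state containing $p$; one is always available | $2n$ suffice; $n-2$ can be needed |
| General | Every state containing $p$; arbitrary starts can need $2^{\Omega(n)}$ operators | $2n$ suffice; $n-2$ can be needed |

*Table 1: Large-sample results under faithfulness and correct knowledge. The exponential bound is for likelihood-based criteria.*

## 7. Discussion

Under the usual large-sample assumptions, directional knowledge can be enforced throughout a greedy search without losing the generating class. The number of operators stays polynomial when the number of parents is bounded, but a single move may have to change many parent sets.

Several questions remain open. Theorem 13 concerns a known skeleton, and we have not shown the same lower bound when the only knowledge is a bound on the number of parents. Definition 1 does not cover statements that one variable is an ancestor of another. It covers a list of statements of the form "$y$ is not an ancestor of $x$" only when one topological order of $G^*$ places each such $x$ before its $y$. Finally, our polynomial bound counts local terms, and the terms of a dense starting class can involve large parent sets. We have made no finite-sample or experimental comparison with GES.

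## Appendix A. Detailed Proofs

Section A.1 proves the lemma that underlies the positive results. Sections A.2 to A.5 derive those results, and Sections A.6 and A.7 give the lower bounds. We say that a DAG obeys $K$ *with order* $\sigma$ if it obeys $K$ and $\sigma$ is a topological order of it that respects the precedence pairs.

### A.1 Moving One Node

**Lemma 14** *Let $G$ obey $K$ with order $\pi$, and let $H$ obey $K$ with order $\sigma$. Let $v$ be a node, let $P=\Pi^G_v$, and let $B$ be a prefix of $\sigma$ such that*

$$P+v\ \subseteq\ B\ \subseteq\ \mathrm{pre}_\pi(v)+v.$$

*Form $H'$ by deleting the edges between $v$ and the rest of $B$ and giving $v$ the parents $P$. Form $\sigma'$ by moving $v$ to the end of $B$.*

*(a) $H'$ obeys $K$ with order $\sigma'$.*

*(b) If $G=G^*$ and $H$ contains $p$, then $H'$ contains $p$ and $\mathcal S(H')\subseteq\mathcal S(H)$.*

**Proof:** The order $\sigma'$ is topological for $H'$. Every node that $v$ passes precedes $v$ in $\pi$, so no precedence pair is violated. The set $P$ is permitted because $G$ obeys $K$, and every other parent set of $H'$ is a subset of the corresponding one in $H$. If an adjacency between $v$ and $z\in B$ is required, then it is present in $G$ with $z$ before $v$, so $z\in P$. No other adjacency is affected. This proves (a).

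For (b) we check the condition of Lemma 3(a) along $\sigma'$. Nodes outside $B$, and nodes before $v$ in $\sigma$, keep their predecessors and their parents. A node $x$ that $v$ passes loses $v$ from both sets. Because $v$ is last among the nodes of $B$ in $\pi$, it is not an ancestor in $G^*$ of any other node of $B$. Lemma 3(b) then gives

$$\mathrm{bd}(x,\mathrm{pre}_\sigma(x)-v)\subseteq\Pi^H_x-v.$$

Finally, the predecessors of $v$ in $\sigma'$ include $P$ and are non-descendants of $v$ in $G^*$. So $v$ is independent of the rest of them given $P$. Hence $H'$ contains $p$.

A set headed in $H'$ by a node other than $v$ is also headed in $H$. A set headed in $H'$ by $v$ is headed in $G^*$, and so in $H$ by Lemma 2(a). □

Fix a DAG $G$ that obeys $K$ with order $\pi$, and let $A$ be a prefix of $\pi$. We say that a state *agrees with $G$ outside $A$* if it has an admissible order with prefix $A$ whose DAG gives every node outside $A$ its parents in $G$. Every state agrees with $G$ outside $V$. Only the class of $G$ agrees with $G$ outside $\emptyset$.

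### A.2 Completeness of the Operator

**Proof of Theorem 8:** Let $G$ be a member of the target state that obeys $K$ with order $\pi$. Suppose that the current state agrees with $G$ outside a nonempty prefix $A$. Let $v$ be the last node of $A$ in $\pi$, and let $P=\Pi_v^G$.

Take any $y\in A$. By Lemma 4(d), we can rearrange $A$ so that $B=\mathrm{hull}(P\cup\{v,y\})\subseteq A$ is a prefix. By Lemma 6(a), the operator MakeSink$(v,P,y)$ can be carried out with this order. Lemma 14(a) shows that the operator is valid and that its result still agrees with $G$ outside $A$.

Apply the operator once for each $y\in A$. Each application deletes the edge between $v$ and $y$, if there is one and $y\notin P$, and it adds edges only from $P$. In the last DAG produced, the nodes of $A$ adjacent to $v$ are therefore exactly its parents $P$. We may then move $v$ to the end of $A$ without changing the DAG or violating a precedence pair. The state now agrees with $G$ outside $A-v$.

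Repeating this until $A$ is empty uses $n+(n-1)+\dots+1$ operators. □

### A.3 Existence of a Reduction

**Proof of Theorem 9:** Let $G^*$ obey $K$ with order $\pi$. Let $A$ be the smallest prefix of $\pi$ outside which $C$ agrees with $G^*$. It is nonempty because $C\ne C^*$. Let $\sigma$ be an admissible order that witnesses the agreement, and let $H$ be its DAG.

Let $v$ be the last node of $A$ in $\pi$, and let $P$ be its parent set in $G^*$. By Lemma 2(a), every node of $P$ is adjacent to $v$ in $C$, and $P+v$ is headed in $C$. There are two cases.

*Case 1: $v$ is adjacent in $C$ to some $y\in A\setminus P$.*

Use Lemma 4(d) to make $B=\mathrm{hull}(P\cup\{v,y\})\subseteq A$ a prefix. By Lemmas 6(a) and 14, the operator MakeSink$(v,P,y)$ is valid, its result contains $p$, and it creates no headed set. It deletes the edge between $v$ and $y$. It is therefore a reduction, and it lowers the number of parameters by Lemma 2(c).

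*Case 2: the nodes of $A$ adjacent to $v$ in $C$ are exactly those of $P$.*

The node $v$ is not removable from $A$, since otherwise Lemma 4(c) would show that $C$ agrees with $G^*$ outside $A-v$. Conditions 2 and 3 of removability hold because $G^*$ obeys $K$ with order $\pi$. An unshielded triple in $A$ with middle node $v$ has both ends in $P$. It is thus headed in $G^*$, hence headed in $C$, and so it is a v-structure. The only remaining way for condition 1 to fail is that $v$ is an end of a v-structure inside $A$.

Among such v-structures $v\to t\leftarrow y$, choose one with $t$ as early as possible in $\sigma$. Since $t$ is adjacent to $v$, we have $t\in P$. Put

$$W=\mathrm{pre}_\sigma(t),\qquad U=P\cap W.$$

Then $v\in W\subseteq A$, and $U$ is the set of nodes of $W$ adjacent to $v$ in $H$. By the choice of $t$, any node that shares with $v$ a child in $W$ is adjacent to $v$. So $U$ is the set of neighbors of $v$ in the moral graph of $H$ restricted to $W$. Because $W$ is a prefix, $U$ d-separates $v$ from the rest of $W$ in $H$. As $H$ contains $p$, Lemma 3(a) gives

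$$\mathrm{bd}(v,W-v)\subseteq U.$$

The node $t$ is a parent of $v$ in $G^*$. Hence the boundaries $\mathrm{bd}(t,W)$ and $\mathrm{bd}(v,W-v)$ are defined by the same moral graph, and that graph has the edge $t-v$. Take $z\in\mathrm{bd}(t,W)-v$. A path from $z$ to $t$ with no interior node in $W$ extends along this edge to such a path from $z$ to $v$. Thus $z\in U$. Combining this with Lemma 3(a) for the node $t$, we obtain

$$\mathrm{bd}(t,W)\subseteq T,\qquad\text{where } T=\Pi^H_t\cap(U+v).$$

Let $H'$ be $H$ with the parent set of $t$ reduced to $T$. By Lemma 3(a), it contains $p$. It therefore has every adjacency of $G^*$, including the required ones, and so it obeys $K$ with order $\sigma$. It lacks the edge $y\to t$, so it has fewer edges and fewer parameters than $H$.

It remains to express this move as a reduction. A node of $\Pi^H_t\setminus T$ is not adjacent to $v$, so it forms a v-structure with $v$ at $t$. It is thus a parent of $t$ in every member of $C$, and it lies in the hull of every set that contains $t$. By Lemma 6(b), the class of $H'$ is the result of MakeSink$(t,T,y)$. The set $T+t$ is headed in $C$. Finally, $t\in P\setminus U$ gives $|T|\le|U|+1\le|P|\le k$. □

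### A.4 Greedy Search

**Proof of Theorem 10:** Assume that the two properties of a consistent criterion hold.

(a) By the first property, a score-increasing move from a state that contains $p$ leads to another such state. By Theorem 9 and the second property, the search cannot stop at such a state unless it is $C^*$. Each reduction lowers the number of edges, which bounds the number of steps. With $|P|\le k$, a step examines at most $n^{k+2}$ operators, each with at most $2n$ terms.

For the other parts, consider a DAG $H$ with topological order $\sigma$ that does not contain $p$. Some node $x$ is dependent on $\mathrm{pre}_\sigma(x)\setminus\Pi_x$ given $\Pi_x$. By faithfulness, $x$ is d-connected in $G^*$ to a single node $y$ of that set given $\Pi_x$, and so $x$ and $y$ are dependent given $\Pi_x$.

Take a complete DAG whose order begins with $\Pi_x$, then $y$, then $x$. It contains $p$, and it ceases to do so when $y\to x$ is deleted. Consistency and decomposability give $s(x,\Pi_x+y)>s(x,\Pi_x)$. Hence some insertion directed along $\sigma$ increases the score of $H$.

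(b) The DAG $F$ contains $p$. Every subgraph of $F$ that has the required adjacencies obeys $K$. By the preceding argument, the additions cannot stop until the DAG contains $p$.

(c) For ordinal knowledge, every insertion along an admissible order leads to a state. So each state that does not contain $p$ has a higher-scoring neighbor. By Theorem 9, so does every other state except $C^*$. Since there are finitely many states, the search ends at $C^*$. □

### A.5 Short Moves under Ordinal Knowledge

**Proof of Theorem 11(a):** Write $\kappa=\kappa(C)$. It suffices to find a member of $C$ and a higher-scoring DAG that obeys $K$ and differs from it in at most $\kappa+1$ parent sets.

If $C$ does not contain $p$, the insertion of Section A.4 changes one parent set. Otherwise, take $A,\sigma,H,v,P$ as in Section A.3. The move in Case 2 also changes one parent set, so assume Case 1. Let $c_1,\dots,c_l$ be the children of $v$ in $H$ that lie in $A$, listed in the order $\sigma$. If $l\le\kappa$, apply Lemma 14 with $B=A$. This changes at most $\kappa+1$ parent sets and lowers the number of parameters. So assume $l\ge\kappa+1$.

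If some node $x$ has a parent outside $\mathrm{bd}(x,\mathrm{pre}_\sigma(x))$, deleting that edge gives the required move. We may therefore also assume that every parent set of $H$ equals the corresponding boundary. Put

$$R_j=\Pi^H_{c_j}-v,\qquad W_j=\mathrm{pre}_\sigma(c_j)-v.$$

We claim that

$$\mathrm{bd}(v,W_j)\subseteq R_j.\tag{2}$$

Work in the moral graph that defines $\mathrm{bd}(c_j,W_j+v)$. Its nodes lie in $A$, where $v$ has no children in $G^*$. So the neighbors of $v$ in this graph are the nodes of $P$, and they are pairwise adjacent.

Since $v\in\mathrm{bd}(c_j,W_j+v)$, there is a path from $c_j$ to $v$ that avoids $W_j$. For $z\in\mathrm{bd}(v,W_j)$, there is a path from $z$ to $v$ with no interior node in $W_j$. The nodes next to $v$ on these two paths are equal or adjacent, so we can join the paths and skip $v$. The resulting walk from $z$ to $c_j$ meets $W_j+v$ only in $z$. Thus $z\in\mathrm{bd}(c_j,W_j+v)-v=R_j$, which proves (2).

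For $0\le j\le\kappa$, form $H_j$ from $H$ by moving $v$ to just before $c_{j+1}$, giving $v$ the parents $R_{j+1}$, and removing $v$ from the parents of $c_1,\dots,c_j$. By (2) and Lemma 3, the DAG $H_j$ contains $p$, so it has the required adjacencies. The node $v$ passes only nodes of $A$, so no precedence pair is violated. Hence $H_j$ obeys $K$. It differs from $H$ in at most $\kappa+1$ parent sets. We show that some $H_j$ has fewer parameters than $H$.

In the Gaussian case, $H_\kappa$ gives $v$ at most $\kappa-1$ parents and removes $\kappa$ other edges. It therefore has fewer edges than $H$.

In the discrete case, let $q_j$ be the number of configurations of $R_j$. The node $v$ had at least $r_v-1$ parameters, and in $H_j$ it has $(r_v-1)q_{j+1}$. Each $c_i$ with $i\le j$ loses at least $(r_v-1)q_i$ parameters. The total change is at most

$$(r_v-1)\,(q_{j+1}-1-q_1-\dots-q_j).$$

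If this were nonnegative for all $j\le\kappa$, induction would give $q_{\kappa+1}\ge2^\kappa$. Then $c_{\kappa+1}$, which also has $v$ as a parent, would have at least $2^{\kappa+1}$ parent configurations. This contradicts the definition of $\kappa$. □

### A.6 Lower Bounds on the Number of Terms

For a DAG $H$ and a set $S$, let $u_H(S)$ be the number of nodes $x$ with $\Pi_x+x=S$ minus the number with $\Pi_x=S$. Up to sign and a fixed shift, this is the standard imset (Studený, 2005).

**Lemma 15** *If the move from the class of $H$ to the class of $H'$ can be scored with $t$ terms, then $u_H$ and $u_{H'}$ differ on at most $2t$ sets.*

**Proof:** Let $f$ be any real function on sets of nodes, and put $s(x,\Pi)=f(\Pi+x)-f(\Pi)$. Write $f(T)=\sum_{S\subseteq T}g(S)$. The score of $H$ is then $\sum_{S\in\mathcal S(H)}g(S)$, so the criterion is score equivalent. The change in score is $\sum_S(u_{H'}(S)-u_H(S))f(S)$. A combination of $t$ local terms depends on at most $2t$ values of $f$, and $f$ is arbitrary. □

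**Proof of Theorem 12:** Let $m=n-1$, and let $G^*$ be $x_1\to\dots\to x_m\to v$. Forbid $x_j\to x_i$ for $i<j$, and forbid $x_i\to v$ for $i<m$. This knowledge is correct. It is directional because the complete DAG with order $v,x_1,\dots,x_m$ obeys it.

Let $H$ have the edges $x_i\to x_{i+1}$ and $v\to x_i$ for all $i$, and let $C$ be its class. The parent sets of $H$ are the boundaries for the order $v,x_1,\dots,x_m$. So $H$ obeys $K$ and contains $p$.

A higher-scoring state has a member $H'$ that obeys $K$ and contains $p$. By Lemma 2(a) and the forbidden edges, $H'$ has every edge $x_i\to x_{i+1}$. Consider a topological order of $H'$. If $v$ comes first, Lemma 3(a) shows that $H'$ has all the edges of $H$, so it does not score higher. Thus $v$ comes directly after some $x_j$. Then $x_j$ lies in the boundary of $v$ and must be its parent, which forces $j=m$. Hence $v$ has no children, and its only parent is $x_m$.

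Now compare the sets that include $v$. The function $u_{H'}$ is nonzero only on $\{v,x_m\}$. The function $u_H$ is nonzero exactly on $\{v,x_{i-1},x_i\}$ for $2\le i\le m$ and on $\{v,x_i\}$ for $2\le i\le m-1$. The two functions differ on at least $2m-2$ sets, so Lemma 15 gives $t\ge m-1=n-2$. □

**Proof of Theorem 11(b):** Let $G^*$ have two components. The first has the edges $h\to b$ and $z_i\to c_i\leftarrow h$ for $1\le i\le m$. The second is $x\to y\to w$. All variables are binary except $x$, which has $2^{2m+3}$ states.

The knowledge places every $z_i$ before every node that is not a $z_j$, and it includes

$$c_1\prec\dots\prec c_m\prec y,\qquad x\prec h,\qquad w\prec b.$$

The order $z_1,\dots,z_m,x,h,c_1,\dots,c_m,y,w,b$ shows that it is correct.

Let $H$ be the DAG whose parent sets are the boundaries for the order

$$z_1,\dots,z_m,\ w,\ b,\ c_1,\dots,c_m,\ y,\ x,\ h.$$

Its roots are $w$, $b$ and the $z_i$. The parents of $c_i$ are $b,c_1,\dots,c_{i-1},z_1,\dots,z_i$. The parents of $h$ are all other nodes of the first component. The remaining edges are $w\to y\to x$. Thus $H$ obeys $K$ and contains $p$, and its class $C\neq C^*$ has $\kappa(C)=2m+3$.

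A higher-scoring state has a member $H'$ that obeys $K$ with some order, contains $p$, and has no more parameters than $H$. We show that $b$ follows $c_m$ in this order.

First, $y$ cannot follow both $x$ and $w$. If it did, Lemma 3(a) would make $x$ and $w$ adjacent. In Equation 1, this pair would contribute $2^{2m+3}-1$ parameters beyond those of the second component of $H$. The whole first component of $H$ has fewer parameters than that.

Suppose now that $b$ precedes $c_m$. Then $w$ precedes $y$, so $x$ follows $y$, and so $h$ follows $c_m$. The first component therefore appears in the order of the $z_i$, followed by

$$c_1,\dots,c_j,\ b,\ c_{j+1},\dots,c_m,\ h$$

for some $0\le j<m$. Compared with $H$, the boundary of $b$ gains $z_1,c_1,\dots,z_j,c_j$. The boundaries of $c_1,\dots,c_j$ lose $b$, and the other boundaries in this component are unchanged. The second component of $H$ has as few parameters as Lemma 2(a) allows. So the number of parameters of $H'$ exceeds that of $H$ by at least

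$$(4^j-1)-\sum_{i=1}^j2^{2i-1}=\frac{4^j-1}{3}.$$

This forces $j=0$. Then $\mathcal S(H)\subseteq\mathcal S(H')$, and Equation 1 forces equality. So $H'\in C$, a contradiction.

Hence $b$ follows $c_m$, and only $h$, $x$ and $y$ can follow $b$. Among the sets that include $b$, the function $u_{H'}$ is therefore nonzero on at most seven. The function $u_H$ is nonzero on $2m+1$ of them: the set $\{b\}$, the $m$ sets $\Pi_{c_i}$, the sets $\Pi_{c_i}+c_i$ for $i<m$, and $\Pi_h+h$. Lemma 15 gives $t\ge m-3=(\kappa-9)/2$. □

### A.7 Lower Bound for a Known Skeleton

**Proof of Theorem 13:** We construct one state and $2^m$ distributions. Under each distribution exactly one state scores higher, and these $2^m$ states are all different.

*The graph.* The graph $\Gamma$ is bipartite. It has black nodes $b_0,\dots,b_m,b'_1,\dots,b'_m$ and white nodes $w_0,\dots,w_m,w'_1,\dots,w'_m$. For $1\le i\le m$, it has the edges of the two *squares*

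$$L_i=\{b_{i-1},b_i\}\times\{w_{i-1},w_i\},\qquad Q_i=\{b_i,b'_i\}\times\{w_i,w'_i\}.$$

In addition, each white node $w$ has two black leaves $\ell_w$ and $\ell'_w$ of its own. There are $8m+4$ nodes, and the degree is at most six.

Let $H$ direct every edge from black to white. For $a\subseteq\{1,\dots,m\}$, call a square *active* if it is some $L_i$, or is $Q_i$ with $i\in a$. Let $G_a$ be $H$ with every edge of an active square reversed.

In $G_a$ the leaves are sources. For $i\notin a$, the node $b'_i$ is a source and $w'_i$ is a sink. All edges among the remaining nodes run from white to black, so $G_a$ is acyclic. The triple $b_i\to w'_i\leftarrow b'_i$ is a v-structure of $G_a$ exactly when $i\notin a$, so the $G_a$ lie in distinct classes. Each has the v-structure $w_0\to b_0\leftarrow w_1$, which $H$ lacks.

*A limiting distribution.* Fix $a$. We define $p_0$ by letting each variable be a tuple of coordinates in the field with three elements. The coordinates come in mutually independent groups, each with its own independent uniform $\alpha$ and $\beta$.

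- For each active square, its four nodes receive the coordinates $\alpha,\ \beta,\ \alpha+\beta,\ \alpha-\beta$.
- For each edge $z\to w$ of $G_a$ with $w$ white and $z\ne\ell_w$, the nodes $z,\ell_w,w$ receive $\alpha,\ \beta,\ \alpha+\beta$.

No node receives more than four coordinates. We pad each node to exactly four with independent uniform coordinates, which gives 81 states.

For a DAG $D$ with skeleton $\Gamma$, consider the gap

$$\sum_x\mathrm{Ent}(x\mid\Pi^D_x)-\mathrm{Ent}(V).$$

It is nonnegative, and it is zero exactly when $D$ contains the distribution. Under $p_0$ it is the sum of the corresponding gaps of the groups.

Within a group, any two coordinates are independent and determine the rest. The group has entropy $2\log3$. A node contributes $0$ if it has two parents in the group, and $\log 3$ otherwise. For a group of three, the gap therefore vanishes exactly when $z\to w\leftarrow\ell_w$. For a square, it vanishes exactly when two nodes each have two parents in the square. These two nodes cannot be adjacent, so all four edges run from black to white or all run from white to black.

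The active squares are connected through shared edges, so they must all make the same choice. Every other edge is fixed by a group of three. Thus $H$ and $G_a$ are the only DAGs with skeleton $\Gamma$ whose gap under $p_0$ is zero.

*A faithful distribution.* Almost every choice of conditional probability tables for a DAG gives a distribution that is faithful to it (Meek, 1995b). Hence there are positive distributions $p_a$, faithful to $G_a$, arbitrarily close to $p_0$.

Entropy is continuous. If $p_a$ is close enough to $p_0$, then $H$ has a strictly smaller gap than every DAG with skeleton $\Gamma$ other than $H$ and $G_a$. For large samples from $p_a$, a likelihood-based criterion therefore ranks the class of $H$ above every other state except that of $G_a$.

If the class of $H$ has fewer than $2^m$ neighbors, then for some $a$ the class of $G_a$ is not among them. Under that $p_a$, the class of $H$ is a strict local maximum and is not the generating class. □
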